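\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A short proof for Trapani's test of strict stationarity\\ in a random coefficient autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem behind Trapani's test for strict stationarity in a Random Coefficient AutoRegression (RCAR). The theorem states that a scale-invariant diagnostic has a positive limit under stationarity, and vanishes at a polynomial rate otherwise. The existing proof treats five nonstationary cases separately and uses strong approximations. We treat them together, by sorting the dates according to the level of the centred logarithm of the product of the coefficients. The argument needs weaker assumptions than the original, and shows that every exponent below $1/4$ is admissible.

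\medskip\noindent
\textbf{Keywords}: Random Coefficient AutoRegression, Stationarity, Anti-concentration, Heavy Tails, Randomised Tests.

\noindent
\textbf{AMS subject classification}: Primary 62M10; secondary 60F15, 62F05.
\end{abstract}

\section{Introduction}

In this paper we revisit the problem of deciding whether the RCAR process
\begin{equation}\label{rca}
X_t=(\varphi+b_t)X_{t-1}+e_t,\qquad t\ge 1,
\end{equation}
is in its strictly stationary regime. Trapani (2019) proposed a procedure which works whether or not the coefficient is random, and whether or not the errors have finite variance. It is built on the diagnostic
\begin{equation}\label{dt}
D_T=\frac1{T-p}\sum_{t=p+1}^T\frac{v_p}{v_p+X_t^2},
\qquad v_p=\frac1p\sum_{t=1}^pX_t^2,
\end{equation}
where $p=p(T)$ grows slowly. The main result of that paper, its Theorem 1, says that $D_T$ converges almost surely to a positive constant if $E\ln|\varphi+b_0|<0$, and is $O(T^{-\epsilon})$ for some $\epsilon>0$ if $E\ln|\varphi+b_0|\ge0$. All our references are to the arXiv version; the article was published as Trapani (2021a), and a related test is in Trapani (2021b).

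The second statement is the harder one. Berkes, Horv\'ath and Ling (2009), using results of Goldie and Maller (2000), show that $|X_t|$ diverges in probability, but this gives no rate. Almost sure divergence can fail, since on the boundary $E\ln|\varphi+b_0|=0$ the process may be recurrent; see Babillot, Bougerol and Elie (1997) and Alsmeyer and Iksanov (2021). Trapani (2019) therefore bounds $P(|X_t|\le t^\alpha)$ at each date, in five separate cases. Four of them are taken from Lemma 7.4 of Horv\'ath and Trapani (2016). The fifth, a unit root with infinite variance, rests on the approximations by stable sums of Berkes, Dabrowski, Dehling and Philipp (1986) and Berkes and Dehling (1989). The complete proof has eleven lemmas, and we know of no shorter one in the literature.

\bigskip

Our starting point is that $D_T$ is a sum over dates, so that its terms can be added up in any order. We sort the dates by the integer part of the centred random walk with steps $\ln|\varphi+b_t|-E\ln|\varphi+b_0|$. Between two visits of this walk to the same level, a shock cannot shrink by more than a factor of $3$. At the $j$th visit to a level, $X_t$ therefore contains $j$ independent shocks with weights bounded away from zero, and $(1+X_t^2)^{-1}$ has conditional mean at most of order $j^{-1/2}$. Up to time $T$ the walk visits at most about $T^{1/2}$ levels, and the Cauchy--Schwarz inequality gives the rate $T^{-1/4}$. The reasoning is the same for explosive and boundary processes, for random and constant coefficients, and for light and heavy tails. Beyond elementary analysis, the whole proof uses only the ergodic theorem (including the strong law) and Doob's maximal inequality.

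Several ingredients are classical. The construction of the stationary solution goes back to Vervaat (1979) and Brandt (1986). The bound of order $j^{-1/2}$ is an easy case of the Kolmogorov--Rogozin inequality (Rogozin, 1961), and we prove it by characteristic functions in the manner of Esseen (1966). Grouping the weights of a random sum by order of magnitude is an old device in anti-concentration; see Littlewood and Offord (1943) and, recently, Bhattacharya, Crane and Johnston (2025). Our contribution is to group the dates by the levels of the centred walk, which removes the need for separate cases.

\bigskip

Section \ref{test} states the assumptions and the results, and Section \ref{discussion} gives two extensions. Concluding remarks are in Section \ref{conclusions}. The proof of the main theorem consists of the three lemmas of Section \ref{lemmas} and the first proof of Section \ref{proofs}.

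NOTATION We write $A_t=\varphi+b_t$, $\mu=E\ln|A_0|$ and $\Pi_{s,t}=A_{s+1}\cdots A_t$ for $s<t$, with $\Pi_{t,t}=1$. The indicator of an event is $I(\cdot)$. Unless stated otherwise, limits and orders of magnitude of random sequences hold almost surely (a.s.), and the implied constants may depend on the realisation. We set $1/\infty=0$, and read a summand $0/0$ in (\ref{dt}) as $0$.

\section{Testing for strict stationarity}\label{test}

\subsection{Classification and hypotheses}

Iterating (\ref{rca}) gives
\begin{equation}\label{solution}
X_t=\Pi_{0,t}X_0+\sum_{s=1}^t\Pi_{s,t}e_s .
\end{equation}
When $-\infty\le\mu<0$, $X_t$ approaches the strictly stationary solution
\begin{equation}\label{xbar}
\bar X_t=\sum_{s=-\infty}^t\Pi_{s,t}e_s;
\end{equation}
see Lemma \ref{coupling}. The null of stationarity is $H_0:\mu<0$, and the alternative is $H_A:\mu\ge0$. We need no finer classification.

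\subsection{Assumptions}

\begin{assumption}\label{as1}
(i) $\{b_t,t\in\mathbb Z\}$ and $\{e_t,t\in\mathbb Z\}$ are i.i.d.\ sequences, independent of each other; (ii) $E\ln(1+|b_0|+|e_0|)<\infty$; (iii) $X_0$ is independent of $\{b_t,e_t,t\ge1\}$.
\end{assumption}

\begin{assumption}\label{as2}
If $\mu<0$, then $P(\bar X_0=0)<1$.
\end{assumption}

\begin{assumption}\label{as3}
If $\mu\ge0$, then (i) $e_0$ has a density; (ii) $\sigma^2=\operatorname{Var}(\ln|A_0|)$ is finite, possibly zero.
\end{assumption}

\begin{assumption}\label{as4}
As $T\to\infty$, $p\to\infty$ and $p=o(\ln T)$.
\end{assumption}

These four conditions are implied, in order, by Assumptions 1, 2, 3 and 5 of Trapani (2019). For Assumption \ref{as3}(ii), note that he requires $E|\ln|A_0||^k<\infty$ for some $k>2$ unless $b_0=0$ a.s., in which case $\sigma=0$. We do not use his symmetry conditions, the power moments of $b_0$, $e_0$ and $X_0$, the boundedness of the density, or his Assumption 4 on the tails of $e_0$.

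\subsection{The diagnostic and the test}

The following result thus contains Theorem 1 of Trapani (2019).

\begin{theorem}\label{main}
Let Assumptions \ref{as1}--\ref{as4} hold. Then, almost surely as $T\to\infty$,
\begin{align}
D_T&\to C_0=E\left(\frac1{1+\bar X_0^2/E\bar X_0^2}\right)\in(0,1]
&&\text{if }\mu<0,\label{main-a}\\
T^\epsilon D_T&\to0\quad\text{for every }\epsilon<1/4
&&\text{if }\mu\ge0.\label{main-b}
\end{align}
In (\ref{main-a}), $C_0=1$ when $E\bar X_0^2=\infty$.
\end{theorem}

We do not claim that the exponent $1/4$ is optimal.

\bigskip

For completeness, we also derive the behaviour of the randomised test which Trapani (2019) builds on $D_T$, following Corradi and Swanson (2006). Let $0<\psi(T)\to\infty$, with $\psi(T)=O(T^\epsilon)$ for some $\epsilon<1/4$. Let $g$ be continuous, strictly increasing and unbounded on $[0,\infty)$, with $g(0)=0$, and put $l_T=g(\psi(T)D_T)$. Independently of the data, draw i.i.d.\ variables $\xi_1,\dots,\xi_R$ with distribution function $G$. Writing $q=G(0)$ and $\zeta_j(u)=I(l_T^{1/2}\xi_j\le u)$, define
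\[
\vartheta_{R,T}(u)=\frac{1}{\sqrt{Rq(1-q)}}\sum_{j=1}^R(\zeta_j(u)-q),
\qquad
\Theta_{R,T}=\int\vartheta_{R,T}(u)^2\,dF(u),
\]
where $F$ is a distribution function. Let $P^*$ and $E^*$ denote probability and expectation given the data.

\begin{assumption}\label{as5}
(i) $0<q<1$, and $G$ has a density bounded by $m_G<\infty$; (ii) $\int u^2\,dF(u)<\infty$.
\end{assumption}

\begin{theorem}\label{theta}
Let Assumptions \ref{as1}--\ref{as5} hold and let $\min(R,T)\to\infty$. For almost every realisation of the data:

(i) under $H_0$, $\Theta_{R,T}$ converges in $P^*$-distribution to $\chi_1^2$, provided that
\begin{equation}\label{restriction}
R/g(c\,\psi(T))\to0\quad\text{for some }c\in(0,C_0);
\end{equation}

(ii) under $H_A$, in $P^*$-probability,
\[
\frac{\Theta_{R,T}}R\to\frac1{q(1-q)}\int_{u\ne0}\left(I(u>0)-q\right)^2dF(u).
\]
\end{theorem}

This is Theorem 2 of Trapani (2019) with two corrections. First, (\ref{restriction}) replaces the condition $R^{1/2}/g(\psi(T))\to0$, which is not sufficient. To see this, take $g(x)=x$, $R=\lceil\psi(T)^{3/2}\rceil$, $G$ uniform on $[-1,1]$ and $F$ concentrated at $1$. That condition then holds. Under $H_0$, however, $l_T\sim C_0\psi(T)$, so for large $T$ the variable $\vartheta_{R,T}(1)$ has conditional mean $(R/l_T)^{1/2}\to\infty$ and conditional variance at most $1$. Hence $\Theta_{R,T}$ diverges.

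Second, the original form of (ii) has an extra factor $q/(1-q)$ on the left, and includes $u=0$ in the integral. The two forms agree when $q=1/2$ and $F$ has no atom at zero. Neither correction affects the implementation recommended in that paper. There $G$ is standard normal, $F$ is supported on $\pm\sqrt2$, $R=T$, $\psi(T)=(\ln T)^{5/4}$ and $g(x)=\exp(\exp(x)-1)-1$, so that (\ref{restriction}) holds for every $c>0$.

\section{Discussion and extensions}\label{discussion}

We record two by-products of the argument. Neither is used in Sections \ref{lemmas} and \ref{proofs}.

\subsection{Errors without a density}

Theorem \ref{main} remains true if Assumption \ref{as3}(i) is replaced by the requirement that $e_0$ is not a.s.\ constant. The density enters its proof only through Lemma \ref{spread}, so it suffices to extend that lemma. Put $Q(Z;\lambda)=\sup_xP(x\le Z\le x+\lambda)$. The Kolmogorov--Rogozin inequality (Rogozin, 1961; Esseen, 1966) states that, for independent $Z_1,\dots,Z_t$ and $\lambda>0$,
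\[
Q\Big(\sum_{s}Z_s;\lambda\Big)\le C\Big(\sum_s\big(1-Q(Z_s;\lambda)\big)\Big)^{-1/2},
\]
where $C$ is an absolute constant. Choose $\lambda>0$ such that $\delta=1-Q(e_0;3\lambda)>0$. The sum in Lemma \ref{spread} then falls in each interval $[k\lambda,(k+1)\lambda]$, $k\in\mathbb Z$, with probability at most $C(\delta n)^{-1/2}$. The suprema of $(1+y^2)^{-1}$ over these intervals are summable, and the lemma follows.

\subsection{Other powers in the diagnostic}

For $\varsigma>0$, replace $X_t^2$ by $|X_t|^\varsigma$ throughout (\ref{dt}). The analogue of Theorem \ref{main} for this diagnostic is stated without proof as Theorem 5 of Trapani (2019). Our proof of (\ref{main-a}) carries over, with the subadditivity of $|x|^\varsigma$ in place of Minkowski's inequality when $\varsigma<1$. For (\ref{main-b}), let $r=\min(\varsigma/2,1)$. Since $(1+x^2)^r\le2(1+|x|^\varsigma)$, Jensen's inequality gives
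\[
\frac1T\sum_{t=1}^T\frac1{1+|X_t|^\varsigma}\le2\left(\frac1T\sum_{t=1}^T\frac1{1+X_t^2}\right)^r,
\]
and the same proof yields (\ref{main-b}) for every $\epsilon<r/4$.

\section{Conclusions}\label{conclusions}

The polynomial decay of Trapani's diagnostic follows from two facts: a sum of many independent shocks is rarely small, and a centred random walk visits few levels. Neither fact depends on the tails of the errors or on the coefficient being random. This explains why the same test can be used in all these situations.

\section{Technical Lemmas}\label{lemmas}

The first lemma, which concerns the case $\mu<0$, is standard.

\begin{lemma}\label{coupling}
Under Assumption \ref{as1}, if $\mu<0$, then the series (\ref{xbar}) converges a.s., $\{\bar X_t\}$ is stationary and ergodic, and $X_t-\bar X_t\to0$ a.s.
\end{lemma}

\begin{proof}
By the strong law, which also covers $\mu=-\infty$, both $n^{-1}\ln|\Pi_{-n,0}|$ and $n^{-1}\ln|\Pi_{0,n}|$ tend to $\mu<0$, while $n^{-1}\ln(1+|e_{-n}|)\to0$. The series therefore converges by the root test. As a fixed function of the shifts of an i.i.d.\ sequence, $\{\bar X_t\}$ is stationary and ergodic. It solves (\ref{rca}), so $X_t-\bar X_t=\Pi_{0,t}(X_0-\bar X_0)\to0$.
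\end{proof}

The other two lemmas serve the case $\mu\ge0$.

\begin{lemma}\label{spread}
Let $\{e_s\}$ be i.i.d.\ with a density. There is a $K<\infty$, depending only on that density, with the following property. If $x,a_1,\dots,a_t$ are real numbers and $|a_s|\ge1/3$ for at least $n\ge1$ indices $s$, then
\[
E\,\frac1{1+\left(x+\sum_{s=1}^ta_se_s\right)^2}\le\frac K{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $f$ be the characteristic function of $e_0$, and consider
\[
1-|f(u)|^2=E\left[1-\cos(u(e_1-e_0))\right].
\]
This function is continuous, and it is positive for $u\ne0$ because $e_1-e_0$ has a density. It tends to $1$ as $|u|\to\infty$ by the Riemann--Lebesgue lemma. By Fatou's lemma,
\[
\liminf_{u\to0}u^{-2}\left(1-|f(u)|^2\right)\ge\tfrac12E(e_1-e_0)^2\in(0,\infty].
\]
Hence $1-|f(u)|^2$ is bounded below by a positive multiple of $\min(u^2,1)$. Since $1-y\le\exp(-y)$, there is a $\kappa>0$ such that
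\[
|f(au)|\le\exp\left(-\kappa\min(u^2,1)\right)\qquad\text{for all }u\text{ and all }|a|\ge1/3.
\]
Now use the identity $(1+y^2)^{-1}=\int_0^\infty\exp(-u)\cos(uy)\,du$. By Fubini's theorem and independence, the expectation in the lemma is at most
\[
\int_0^\infty\exp(-u)\prod_{s=1}^t|f(a_su)|\,du
\le\int_0^1\exp(-\kappa nu^2)\,du+\exp(-\kappa n)\le\frac2{\sqrt{\kappa n}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{levels}
Let $U_T=\sum_{t=1}^T(1+X_t^2)^{-1}$. Under Assumptions \ref{as1} and \ref{as3}, if $\mu\ge0$, then $EU_T=O(T^{3/4})$.
\end{lemma}

\begin{proof}
Put $W_t=\sum_{s=1}^t(\ln|A_s|-\mu)$, and call the integer $\lfloor W_t\rfloor$ the \emph{level} of the date $t\ge1$. If two dates $s\le t$ have the same level then, because $\mu\ge0$,
\begin{equation}\label{key}
|\Pi_{s,t}|=\exp\big(W_t-W_s+\mu(t-s)\big)\ge\exp(-1)>1/3.
\end{equation}
Let $\mathcal B$ be the $\sigma$-field generated by $X_0,b_1,b_2,\dots$. It determines the levels and the weights in (\ref{solution}), and it is independent of $\{e_s,s\ge1\}$. Suppose that $t$ is the $j$th date at its level. By (\ref{key}), at least $j$ of the weights $\Pi_{1,t},\dots,\Pi_{t,t}$ have modulus above $1/3$, so Lemma \ref{spread} gives
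\[
E\left[(1+X_t^2)^{-1}\mid\mathcal B\right]\le Kj^{-1/2}.
\]
Let the dates $1,\dots,T$ occupy $L$ distinct levels, containing $n_1,\dots,n_L$ dates respectively. Summing level by level and using the Cauchy--Schwarz inequality,
\[
E[U_T\mid\mathcal B]\le K\sum_{i=1}^L\sum_{j=1}^{n_i}j^{-1/2}
\le2K\sum_{i=1}^L\sqrt{n_i}\le2K\sqrt{TL}.
\]
Finally, $L\le2+2\max_{t\le T}|W_t|$, and Doob's inequality gives $E\max_{t\le T}W_t^2\le4EW_T^2=4\sigma^2T$. Thus $EL\le2+4\sigma\sqrt T$, and by Jensen's inequality $EU_T\le2K\sqrt{T\,EL}=O(T^{3/4})$.
\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu<0$. By Minkowski's inequality and Lemma \ref{coupling},
\[
\left|v_p^{1/2}-\Big(\frac1p\sum_{t=1}^p\bar X_t^2\Big)^{1/2}\right|
\le\Big(\frac1p\sum_{t=1}^p(X_t-\bar X_t)^2\Big)^{1/2}\to0.
\]
The ergodic theorem applies to nonnegative variables even when their mean is infinite (by truncation). Hence $1/v_p\to w_0=1/E\bar X_0^2$, which is finite by Assumption \ref{as2}. For $w\ge0$ define
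\[
H_T(w)=\frac1{T-p}\sum_{t=p+1}^T\frac1{1+wX_t^2},\qquad H(w)=E\,\frac1{1+w\bar X_0^2},
\]
so that $D_T=H_T(1/v_p)$ for large $T$. The function $x\mapsto(1+wx^2)^{-1}$ is bounded and uniformly continuous, and $p/T\to0$. Lemma \ref{coupling} and the ergodic theorem therefore show that, a.s., $H_T(w)\to H(w)$ for all rational $w\ge0$.

Take rationals $0\le w'\le w_0<w''$, with $w'<w_0$ unless $w_0=0$. Since $H_T$ is nonincreasing, $H_T(w'')\le D_T\le H_T(w')$ for large $T$. Let $T\to\infty$, and then $w',w''\to w_0$. As $H$ is continuous by bounded convergence, $D_T\to H(w_0)\in(0,1]$. This proves (\ref{main-a}).

Now let $\mu\ge0$ and $\epsilon<1/4$, and choose $\beta\in(3/4,1-\epsilon)$. By Lemma \ref{levels}, the series $\sum_{k\ge1}2^{-k\beta}U_{2^k}$ has finite expectation, so its terms are a.s.\ bounded. Since $U_T$ increases with $T$, it follows that $U_T=O(T^\beta)$.

Next, (\ref{rca}) gives $1+|X_t|\le(1+|X_{t-1}|)(1+|A_t|+|e_t|)$. By the strong law and Assumptions \ref{as1}(ii) and \ref{as4},
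\[
1+v_p\le(1+|X_0|)^2\prod_{t=1}^p(1+|A_t|+|e_t|)^2=\exp(O(p))=T^{o(1)}.
\]
Since $v/(v+x^2)\le(1+v)/(1+x^2)$ for all $v\ge0$ and all $x$, we conclude that
\[
D_T\le\frac{(1+v_p)U_T}{T-p}\le T^{\beta-1+o(1)}=o(T^{-\epsilon}).
\]
This proves (\ref{main-b}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theta}]
Fix a realisation of the data for which Theorem \ref{main} holds.

(i) For large $T$ we have $l_T\ge g(c\,\psi(T))$, so $R/l_T\to0$. Under $P^*$ the differences $\zeta_j(u)-\zeta_j(0)$ are i.i.d.\ and bounded by $1$ in modulus, and each is nonzero with probability at most $m_G|u|l_T^{-1/2}$. Adding variance and squared mean,
\[
q(1-q)\,E^*\big(\vartheta_{R,T}(u)-\vartheta_{R,T}(0)\big)^2
\le\frac{m_G|u|}{l_T^{1/2}}+\frac{Rm_G^2u^2}{l_T}.
\]
The integral of the right-hand side with respect to $F$ tends to zero. By the triangle inequality in $L^2(F)$, $\Theta_{R,T}^{1/2}-|\vartheta_{R,T}(0)|\to0$ in $P^*$-probability. The claim follows because $\vartheta_{R,T}(0)$ is a standardised Binomial$(R,q)$ variable.

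(ii) Here $l_T\to0$ by (\ref{main-b}). We may also assume that $l_T>0$, since $X_1\ne0$ a.s. The average $\bar\zeta(u)=R^{-1}\sum_j\zeta_j(u)$ has conditional variance at most $1/R$. Its conditional mean equals $q$ at $u=0$, and tends to $I(u>0)$ for $u\ne0$. Since
\[
q(1-q)\,\frac{\Theta_{R,T}}R=\int(\bar\zeta(u)-q)^2\,dF(u),
\]
bounded convergence gives the stated limit in $L^1(P^*)$, and hence in $P^*$-probability.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alsmeyer, G. and A. Iksanov (2021). Recurrence and transience of random difference equations in the critical case. arXiv:2105.04994.

Babillot, M., P. Bougerol and L. Elie (1997). The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. \emph{Annals of Probability} 25, 478--493.

Berkes, I., A. Dabrowski, H. Dehling and W. Philipp (1986). A strong approximation theorem for sums of random vectors in the domain of attraction to a stable law. \emph{Acta Mathematica Hungarica} 48, 161--172.

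Berkes, I. and H. Dehling (1989). Almost sure and weak invariance principles for random variables attracted by a stable law. \emph{Probability Theory and Related Fields} 83, 331--353.

Berkes, I., L. Horv\'ath and S. Ling (2009). Estimation in nonstationary random coefficient autoregressive models. \emph{Journal of Time Series Analysis} 30, 395--416.

Bhattacharya, S., E. Crane and T. Johnston (2025). Recurrence, transience and anti-concentration of Rademacher random walks. arXiv:2510.24568.

Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. \emph{Advances in Applied Probability} 18, 211--220.

Corradi, V. and N. R. Swanson (2006). The effect of data transformation on common cycle, cointegration, and unit root tests: Monte Carlo results and a simple test. \emph{Journal of Econometrics} 132, 195--229.

Esseen, C.-G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 5, 210--216.

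Goldie, C. M. and R. A. Maller (2000). Stability of perpetuities. \emph{Annals of Probability} 28, 1195--1218.

Horv\'ath, L. and L. Trapani (2016). Statistical inference in a random coefficient panel model. \emph{Journal of Econometrics} 193, 54--75.

Littlewood, J. E. and A. C. Offord (1943). On the number of real roots of a random algebraic equation III. \emph{Matematicheskii Sbornik} 12, 277--286.

Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory of Probability and its Applications} 6, 94--97.

Trapani, L. (2019). Testing for strict stationarity in a random coefficient autoregressive model. arXiv:1901.01077.

Trapani, L. (2021a). Testing for strict stationarity in a random coefficient autoregressive model. \emph{Econometric Reviews} 40, 220--256.

Trapani, L. (2021b). A test for strict stationarity in a random coefficient autoregressive model of order 1. \emph{Statistics and Probability Letters} 177, 109164.

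Vervaat, W. (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \emph{Advances in Applied Probability} 11, 750--783.

\endgroup
\end{document}
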